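# Centre Each Answer Differently: A Simpler Proof of the Model Covariance Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Foglia et al. (2025) show that the covariance between the two answers of a regression model, calibrated on pairs of independent measurements, equals the variance of the true mean over the inputs that the model confuses. Existing proofs have two stages: one computes a product moment, and the other identifies the means. This note removes the second stage. One answer is centred at the model's mean and the other at the true mean, and the theorem becomes a chain of three equalities. No lemma on marginals, law of total covariance, density or finite noise variance is needed.

## 1. Introduction

A predictive distribution can be wide because the measurements are noisy (*aleatoric* uncertainty) or because the model treats different inputs as if they were the same (*epistemic* uncertainty). Johnson et al. (2024) separated these effects in classification by collecting two independent labels per input. Foglia et al. (2025) carried the idea over to regression. Their main result, Theorem 2.5, identifies the covariance of the predicted pair with the epistemic part of the variance.

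Their proof is elementary, and the underlying identity is classical, with a short textbook proof of its own (Section 3). The room for simplification is therefore small. Both arguments, however, include a step showing that the answers have the same mean as the true regression function, so that the terms subtracted on the two sides match.

That step can be dropped. A product gives a covariance as soon as *one* of its factors is centred. The first factor can thus be centred for the model and the second for the data, and the same product serves both sides of the theorem. The contributions are:

- The theorem is proved in full generality by evaluating one moment, where earlier proofs evaluate two or three.
- The same computation gives the companion variance decomposition and the result on duplicated labels (Theorems 2.2 and 2.6 of the source).

Only the arrangement of the proof is put forward as new. The statements and the elementary facts used are known.

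## 2. Methodology

The theorem compares a quantity computed under the model with one computed under the distribution of the inputs. Calibration is the only link between them, and the aim is to pass a single function through it.

### 2.1. Formalization

Let $p(\mathrm dy|x)$ be the true law of a real output at input $x$, and let $p_\theta(\mathrm dy_1,\mathrm dy_2|x)$ be the predicted law of a pair of outputs. The class $[x]$ consists of the inputs that receive the same prediction as $x$.

Fix $x$, and let $\pi=p(\cdot\,|[x])$ be the law of the input $X$ within its class. Moments under $p_\theta(\cdot\,|x)$ carry the subscript $\theta$, and moments over $X\sim\pi$ carry the subscript $\pi$. The true conditional mean is the random variable

$$
m\triangleq\mathbb E[Y|X]=\int y\,p(\mathrm dy|X).
$$

As usual, the covariance $\mathbb C[U,V]=\mathbb E[(U-\mathbb EU)(V-\mathbb EV)]$ is said to exist when $U$, $V$ and $UV$ are integrable, and $\mathbb V[U]=\mathbb C[U,U]$. By linearity, for every constant $c$,

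$$
\mathbb E[W]=0\quad\Longrightarrow\quad \mathbb E[W(V-c)]=\mathbb E[WV].\tag{1}
$$

So when one factor is centred, the constant subtracted from the other may be changed freely. All proofs are in Appendix A.

### 2.2. Calibration

**Definition 2.1** (Foglia et al., 2025, Def. 2.3). The model is *first-order calibrated at predicting pairs* if

$$
p_\theta(\mathrm dy_1,\mathrm dy_2|x)=\mathbb E_\pi\big[p(\mathrm dy_1|X)\,p(\mathrm dy_2|X)\big].
$$

By Fubini–Tonelli, this means that

$$
\mathbb E_\theta[f(Y_1,Y_2)]=\mathbb E_\pi\Big[\iint f(y_1,y_2)\,p(\mathrm dy_1|X)\,p(\mathrm dy_2|X)\Big]\tag{2}
$$

for every measurable $f$ that is nonnegative or integrable under the model. The source writes the definition with densities, which is a special case. Everything below holds at each $x$ where the definition holds.

### 2.3. Epistemic Uncertainty

**Theorem 2.2** (Foglia et al., 2025, Thm. 2.5). *If the model is first-order calibrated at predicting pairs and its covariance exists, then*

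$$
\mathrm{cov}_\theta(x)\triangleq\mathbb C_\theta[Y_1,Y_2]=\mathbb V\big[\mathbb E[Y|X]\,\big|\,[x]\big].
$$

The right-hand side is $\mathbb V_\pi[m]$. Existence of the left-hand side is implicit in the original statement, and nothing else is assumed. In particular, $\mathbb E_\theta[Y_1^2]$ may be infinite. The proof applies Eq. (2) to

$$
f(y_1,y_2)=(y_1-a)(y_2-b),\qquad a=\mathbb E_\theta[Y_1],\quad b=\mathbb E_\pi[m].\tag{3}
$$

The choice of $a$ makes the left side of Eq. (2) the model covariance, whatever $b$ is. The choice of $b$ makes the right side the epistemic variance, whatever $a$ is. For a calibrated model $a=b$, but this is neither proved nor used along the way.

With only one measurement per input, the same two constants give the total uncertainty. Write $v=\mathbb V[Y|X]$.

**Theorem 2.3** (Foglia et al., 2025, Thms. 2.2 and 2.6). *Let $p_\theta(\mathrm dy|x)=\mathbb E_\pi[p(\mathrm dy|X)]$ have a finite second moment. Then*

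$$
\mathbb E_\theta[Y]=\mathbb E_\pi[m],\qquad \mathbb V_\theta[Y]=\mathbb E_\pi[v]+\mathbb V_\pi[m].
$$

*The last expression is also the covariance of a pair model calibrated on duplicated labels $(Y,Y)$.*

## 3. Related Work

### 3.1. Connection to Foglia et al. (2025)

The original proof first obtains $\mathbb E_\theta[Y_1Y_2]=\mathbb E_\pi[m^2]$. It then uses the calibration of the marginals (their Thm. 2.4) and the formula for the mean of a calibrated model (their Thm. 2.2) to obtain $\mathbb E_\theta[Y_1]\,\mathbb E_\theta[Y_2]=(\mathbb E_\pi m)^2$. Each of these three ingredients has its own exchange of integrals. The present proof keeps one exchange and needs neither auxiliary theorem.

Their Appendix B treats models that match only the means and covariance matrix of the true pair law on a class. That version is covered too, since the function in Eq. (3) is quadratic and so still satisfies Eq. (2).

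### 3.2. Sensitivity Analysis and Total Covariance

For conditionally i.i.d. outputs, $\mathbb C[Y_1,Y_2]=\mathbb V[\mathbb E[Y|X]]$ is the pick-freeze identity used to estimate Sobol' indices (Janon et al., 2014, Lemma 1.2). The shortest earlier proof known to me is the usual proof of that identity. Conditioning on $X$ shows that the common mean is $\mu=\mathbb E[m]$. Conditioning again evaluates $\mathbb E[Y_1Y_2]$, or equivalently $\mathbb E[(Y_1-\mu)(Y_2-\mu)]$. One may instead quote the law of total covariance, but its usual proof contains the same two stages.

| Argument | Moments evaluated by conditioning on $X$ | Intermediate results |
|---|---|---|
| Foglia et al. | product and both means | marginal calibration, mean formula |
| Total covariance | product and both means | general covariance decomposition |
| Pick-freeze | product and one mean | equal marginals, mean formula |
| This note | one product | none beyond linearity, Eq. (1) |

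The table leaves out the check that the moments exist, which every argument needs and which Appendix A includes.

Eq. (1) is a textbook fact. Giving the two factors different centres is also a known way to reduce the variance of Monte Carlo estimators (Sobol' and Myshetskaya, 2007; Owen, 2013), and this is the closest earlier idea. Owen justifies such estimators by expanding the product and invoking the pick-freeze identity. Here the two centres are taken under different measures in order to prove that identity. I have not seen this argument written down, although one so elementary may be folklore.

### 3.3. Connection to Johnson et al. (2024)

Calibration on pairs is due to Johnson et al. (2024). Their Algorithm 1 uses a product of two residuals, both centred at the model's prediction. Ahdritz et al. (2025) extend the framework to $k$ labels per input. For binary labels, Ciosek et al. (2026) recover the epistemic variance by calibrating the first and second moments separately and subtracting, which is again the two-stage route.

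## 4. Validation

An exact example shows that the identification of the means is not concealed in the argument. Let the class contain two equally likely inputs, with outputs $\mathcal N(-1,1)$ and $\mathcal N(1,1)$. Then $b=0$ and $\mathbb V_\pi[m]=1$.

Translate the calibrated pair model by $(s,t)$, with $st\neq0$. Its moments become

$$
\mathbb E_\theta[Y_1]=s,\qquad\mathbb E_\theta[Y_2]=t,\qquad\mathbb E_\theta[Y_1Y_2]=1+st,
$$

while the true values are $0$, $0$ and $1$. All three moment identities of the original proof now fail. Yet, with $a=s$,

$$
\mathrm{cov}_\theta(x)=\mathbb E_\theta[(Y_1-s)Y_2]=1=\mathbb E_\pi[(m-s)m]=\mathbb V_\pi[m],
$$

so all three equalities of the new proof remain true.

## 5. Conclusion

The model covariance theorem is the calibration condition evaluated at one product, whose factors are centred under the two measures being compared. The saving is modest, since the earlier proofs were already short, but it removes one of their two stages with no loss of generality.

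## A. Proofs of the theorems

**Proof of Theorem 2.2.** By Eq. (2), $\mathbb E_\pi\big[(\int|y|\,p(\mathrm dy|X))^2\big]=\mathbb E_\theta|Y_1Y_2|<\infty$, so $m$ is defined $\pi$-almost surely and is square integrable. With $a=\mathbb E_\theta[Y_1]$ and $b=\mathbb E_\pi[m]$:

$$
\begin{aligned}
\mathrm{cov}_\theta(x)&=\mathbb E_\theta[(Y_1-a)(Y_2-b)] &&\qquad\text{Eq. (1), as }Y_1-a\text{ is centred}\\
&=\mathbb E_\pi[(m-a)(m-b)] &&\qquad\text{Eq. (2), the double integral factors}\\
&=\mathbb V_\pi[m] &&\qquad\text{Eq. (1), as }m-b\text{ is centred.}\qquad\blacksquare
\end{aligned}
$$

*Remark.* The same chain applies if an infinite covariance is allowed, meaning that $Y_1$ and $Y_2$ are integrable and $\mathbb E_\theta[Y_1Y_2]$ exists in the extended sense. In that case $f=|y_1|$ shows that $m$ is integrable. Eq. (2) is then applied to the positive and negative parts of the function in Eq. (3), one of which is integrable.

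**Proof of Theorem 2.3.** Integrating $y^2$ against the calibration identity shows that $v$ and $m^2$ are $\pi$-integrable. Integrating $y$ gives the formula for the mean. With $a=\mathbb E_\theta[Y]$ and $b=\mathbb E_\pi[m]$:

$$
\begin{aligned}
\mathbb V_\theta[Y]&=\mathbb E_\theta[(Y-a)(Y-b)] &&\qquad\text{Eq. (1)}\\
&=\mathbb E_\pi\Big[\int(y-a)(y-b)\,p(\mathrm dy|X)\Big] &&\qquad\text{calibration}\\
&=\mathbb E_\pi[v+(m-a)(m-b)] &&\qquad\textstyle\int y^2\,p(\mathrm dy|X)=v+m^2\\
&=\mathbb E_\pi[v]+\mathbb V_\pi[m] &&\qquad\text{Eq. (1).}
\end{aligned}
$$

A pair model calibrated on duplicated labels is the law of $(Y,Y)$ with $Y\sim\mathbb E_\pi[p(\cdot\,|X)]$. Its covariance is therefore the variance just computed. $\blacksquare$
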